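# Two noisy supernodes determine a graph: the expressive power of randomized dense pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense pooling replaces a graph by a few supernodes computed from a soft cluster assignment. It is known to preserve the distinctions already made by the message-passing (MP) layers before it. We ask whether it can also preserve what those layers have missed. We prove that, if Gaussian noise of any positive variance is added to the assignment logits, the distribution of the pooled graph determines the input graph up to isomorphism. Two supernodes suffice. The result holds for graphs of every size, with real edge weights and node features, and for every value of the logits. It covers noisy DiffPool and, with three supernodes, the normalized operators MinCutPool and DMoN. Without noise, these operators are bounded by the Weisfeiler–Leman test. As a consequence, one MP layer on the pooled graph represents, in expectation, any function on a finite set of graphs. Finally, we show that polynomially many forward passes count all subgraphs of a fixed size, while connectivity can require exponentially many.

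## 1 Introduction

The expressive power of a Graph Neural Network (GNN) is usually measured by the non-isomorphic graphs that it distinguishes. Standard MP layers are limited by the Weisfeiler–Leman (WL) test [1, 2]. Higher-order layers go further by working on tuples of nodes, but no fixed level of the WL hierarchy separates all graphs [3]. Random node features remove this limit on graphs of bounded size, because they act as identifiers that later layers can read [4, 5].

Pooling is meant to do the opposite: it discards the individual nodes and keeps a small summary. Bianchi and Lachi [6] gave conditions under which the summary retains the power of the preceding MP layers. Their argument follows the sum of the node features through the pooling layer. It applies to graphs that have already been separated, and it does not use the pooled edges. They list continuous features and expressiveness beyond WL among the limitations of their analysis.

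Later work showed that pooling can add power. Lachi et al. [7] gave conditions under which some WL-equivalent graphs are pooled into distinguishable ones, and Sbicego et al. [8] strengthened pooling with message passing inside the clusters. These results leave open how much of the input an ordinary dense pooling layer can retain, and how many supernodes it needs.

We show that, once its logits are noisy, such a layer retains the whole input in distribution. The simplest case can be stated without any reference to neural networks:

> Let $x_1,\dots,x_N$ be the sigmoids of independent standard Gaussians. The joint distribution of the two numbers $\sum_v x_v$ and $\sum_{u,v}A_{uv}x_ux_v$ determines the real symmetric matrix $A$ up to a permutation of its indices.

This does not follow from the universality of random node features. The random values are summed out at once, and no later layer sees an identifier or an edge of the input. The distribution of the noise is also fixed, so it cannot be designed to encode the graph.

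Our contributions are the following.

- We give conditions under which the pooled graphs of non-isomorphic inputs have linearly independent distributions. They require only two supernodes, which is optimal, and no injectivity of the MP layers.
- We deduce that the standard dense operators become universal in expectation under arbitrarily small noise, although their noiseless versions are bounded by WL.
- We prove a polynomial upper bound on the number of forward passes needed to count subgraphs, and an exponential lower bound for connectivity.

## 2 Background

### 2.1 Graph neural networks

A graph is a pair $\mathcal G=(A,X)$, where $A\in\mathbb R^{N\times N}$ is symmetric and $X\in\mathbb R^{N\times F}$ holds the node features. Two graphs are isomorphic if $A'=\Pi A\Pi^\top$ and $X'=\Pi X$ for some permutation matrix $\Pi$. An MP layer updates each node from its own features and from the multiset of its neighbors' features. On a simple graph, the features after $L$ layers are a function of the WL color after $L$ iterations [1, 2].

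Below, $X$ denotes the features that enter the pooling layer. Inputs with different topologies are still non-isomorphic at this point, whatever the MP layers compute. Inputs that differ only in their features remain non-isomorphic if those features are carried along by a skip connection.

### 2.2 Expressive power of randomized networks

A randomized model assigns a distribution to each graph, and its prediction is an average over independent forward passes. This is the setting of relational pooling [9], expectation-complete embeddings [10], and the analysis of random features by Nerem et al. [11]. We call a randomized operator *complete* if non-isomorphic graphs always have different output distributions.

### 2.3 Dense pooling operators

In the Select–Reduce–Connect framework [12], a dense operator computes logits $M\in\mathbb R^{N\times K}$, where $K$ is the number of supernodes. We consider the selection function

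$$\texttt{SEL}:\quad S=\operatorname{softmax}(M+\sigma\,\Xi). \tag{1}$$

The softmax acts on rows, and $\Xi$ has independent standard Gaussian entries, drawn anew at each pass. The usual operators have $\sigma=0$. The reduction and connection functions are

$$\texttt{RED}:\quad X_P=S^\top X,\qquad\qquad \texttt{CON}:\quad A_P=S^\top AS. \tag{2}$$

Some operators use a normalized connection instead. If $B$ is $S^\top AS$ with its diagonal set to zero, they return

$$A_P=D^{-1/2}BD^{-1/2},\qquad D=\operatorname{diag}(B\mathbf 1). \tag{3}$$

We set $A_P=0$ in (3) when $A=0$.

Later layers cannot use the order of the supernodes. We therefore define $\nu(\mathcal G,M)$ as the distribution of $(X_P,A_P)$ after a uniformly random renumbering of the supernodes. If $M$ is computed equivariantly, isomorphic graphs have the same distribution.

## 3 Expressive power of noisy dense pooling

We first state the main result and then apply it to existing operators.

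### 3.1 Conditions for completeness

**Theorem 1.** *Let $\mathcal G_1,\dots,\mathcal G_r$ be pairwise non-isomorphic graphs of any sizes, with arbitrary logit matrices $M_1,\dots,M_r$. Suppose that:*

1. *the first column of each feature matrix is $\mathbf 1$;*
2. *`SEL` is given by (1), with $\sigma>0$ and $K\ge2$;*
3. *`RED` and `CON` are given by (2).*

*Then the measures $\nu(\mathcal G_1,M_1),\dots,\nu(\mathcal G_r,M_r)$ are linearly independent. In particular, the operator is complete.*

*The same holds for the normalized connection (3) if $K\ge3$, the edge weights are nonnegative, and the second feature column is the degree vector $A\mathbf 1$.*

The proof is in Appendix A. The bound on $K$ is optimal. A single supernode records only the feature sums and the total edge weight, and with two supernodes the matrix (3) is the same for all nonzero $A\geq 0$.

Condition 1 makes the soft cluster sizes $S^\top\mathbf 1$ visible, and these drive the proof. By reweighting the outcomes according to the sizes, we concentrate on the event that all clusters but one are nearly empty. There the assignments are close to lognormal. We show that no nonzero symmetric polynomial of such lognormal vectors is orthogonal to all monomials in their sum. Thus, a relation between the distributions becomes a pointwise identity between sums over node permutations, and this identity forces an isomorphism.

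Conditions 2 and 3 are special cases of the corresponding conditions in [6]. The assumption in [6] that the MP layers have already separated the graphs is no longer needed, because the missing information passes through `CON`.

Linear independence allows an ordinary network to use this information. Let $x_{P,a}$ be the $a$-th row of $X_P$, and consider one MP layer followed by a sum readout:

$$o=\phi_3\Big(\sum_{a=1}^K\phi_2\Big(x_{P,a},\ \sum_{b=1}^K[A_P]_{ab}\,\phi_1(x_{P,b})\Big)\Big). \tag{4}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, for any real numbers $f_1,\dots,f_r$ there are multilayer perceptrons (MLPs) $\phi_1,\phi_2,\phi_3$ such that $\mathbb E[o]=f_i$ on input $\mathcal G_i$, for every $i$.*

The proof is in Appendix B. Since $o$ is bounded, averaging finitely many passes attains any desired accuracy with high probability.

### 3.2 Completeness of existing pooling operators

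**Deterministic dense operators.** DiffPool [13], MinCutPool [14], and DMoN [15] compute their logits with MP layers or an MLP. On simple graphs, the rows of $X$ and $M$ are then functions of the WL colors after some number $L$ of iterations. If $\sigma=0$, so are the rows $s_v$ of $S$. Since

$$S^\top AS=\sum_v s_v\Big(\sum_{u\in\mathcal N(v)}s_u\Big)^{\!\top},$$

the histogram of colors after $L+1$ iterations determines the pooled graph. Neither more supernodes nor more layers after pooling can overcome this bound.

**Noisy dense operators.** Theorem 1 applies to DiffPool through (2), and to MinCutPool and DMoN through (3). The extra degree channel needed for (3) is produced by one sum aggregation of the constant channel. Because the logits are arbitrary, completeness holds at initialization and after any amount of training, provided these channels are kept.

**Hard and linear assignments.** Randomness alone does not give the conclusion. Suppose each node picks one supernode uniformly at random. The distribution of the pooled graph is then equivalent to Markström's homomorphism polynomial of order $K$. He found non-isomorphic graphs on 8 nodes with the same polynomial for $K=2$, and on 10 nodes for $K=3$ [16]. Levin and Chandrasekaran [17] build a graph limit theory from these random quotients, using all values of $K$ together.

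Continuous noise is not enough either. Replace the softmax by $S=\frac1K\mathbf 1\mathbf 1^\top+\sigma\Xi(I-\frac1K\mathbf 1\mathbf 1^\top)$. The rows still sum to one, but $OS$ has the same distribution as $S$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$. Cospectral regular graphs with constant features are therefore indistinguishable for every $K$.

**Node-dropping operators.** Keeping a uniformly random set of $K$ nodes of the input reveals the multiset of its induced $K$-node subgraphs. For every pooling ratio below one, Nýdl [18] constructed non-isomorphic graphs on which these multisets agree. Random node dropping is thus incomplete at every such ratio, whereas noisy dense pooling is complete at ratio $2/N$.

### 3.3 Criticism on random pooling

Mesquita et al. [19] found that random assignments perform about as well as learned ones. Bianchi and Lachi [6] replied that random assignments preserve the features but corrupt the structure passed to later layers.

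The case $M=0$ of Theorem 1 is the Gaussian baseline of [19], with one change: they draw the matrix once, while we redraw it at each pass. With this change, no structural information is lost in distribution. This is compatible with the drop in accuracy observed in [6], since a single pooled graph may reveal very little. The next section quantifies this gap.

## 4 The number of forward passes

Local structure can be recovered with polynomially many passes.

**Theorem 2.** *Fix $k$ and $\sigma>0$, and use (1)–(2) with $K=2$, $M=0$, and $X=\mathbf 1$. There is a constant $c$ such that $O(N^c\log(2/\delta))$ independent pooled graphs of a simple $N$-node graph give the exact number of induced copies of every $k$-node graph, with probability at least $1-\delta$.*

The proof is in Appendix C. The estimator is a polynomial in the size and the self-loop weight of one supernode, and its degree does not depend on $N$. Kanatsoulis and Ribeiro [20] also count substructures through moments of random inputs, using message passing on the original graph.

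Global structure can be much more expensive. We model finite precision by stochastic rounding: each entry is independently rounded to one of the two nearest multiples of $\varepsilon\in(0,1]$, preserving its mean.

**Theorem 3.** *Let $N=2n\ge6$. Consider the cycle $C_{2n}$ and the disjoint union $2C_n$, with $X=\mathbf 1$ and the same logit vector at every node of both graphs. After pooling by (1)–(2) and rounding, the total variation distance between the two outputs is at most*

$$2^{1-n}\,(2N/\varepsilon+2)^{K^2+K}.$$

*Hence, distinguishing them with error at most $1/3$ requires at least $2^{N/2-O(K^2\log(N/\varepsilon))}$ passes.*

The proof is in Appendix D. The assumption on the logits holds whenever they are computed by MP layers. Exponential lower bounds also hold for flat GNNs with finitely many random colors [11], so this cost is not specific to pooling.

## 5 Conclusions

A dense pooling layer with Gaussian noise in its logits preserves the entire input graph in distribution. This holds with two supernodes, for real-valued attributes, and for all values of the weights. Its expressive power therefore exceeds every fixed level of the WL hierarchy.

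The result has three limitations. First, it concerns distributions, and Theorem 3 shows that some distinctions need exponentially many samples. Second, the proof uses Gaussian noise and does not cover other choices, such as Gumbel noise. Third, it concerns a single pooling layer and the existence of a suitable readout. We make no claim about stacks of pooling layers or about what training will find.

## Appendix A. Proof of Theorem 1

We study when a polynomial statistic has zero conditional expectation given the sample sum. Such conditions are classical tools for characterizing the distribution of a sample [21]. Here the distribution is known, and we use them to identify the statistic.

### A.1 Notation

Let $d=K-1$, and let $g_v\in\mathbb R^d$ contain the first $d$ noisy logits of node $v$ minus its last one. The vectors $g_v$ are independent Gaussians with covariance

$$\Sigma=\sigma^2(I+\mathbf 1\mathbf 1^\top).$$

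This matrix is invertible, and all its entries are at least $\sigma^2$.

In this appendix, $\mathbb E$ refers to **centered** vectors $g_v$. Nonzero logits are accounted for by a density $w(g)$, which is the exponential of an affine function of $g=(g_1,\dots,g_N)$. We call such a function a *positive exponential*, and a finite real linear combination of them an *exponential sum*. A function is *symmetric* if it is invariant under permutations of the nodes, and $\operatorname{Sym}$ denotes the average over these permutations.

We write $|\cdot|$ for the $\ell^1$ norm, use multi-index notation, and include $0$ in $\mathbb N$. For $1\le a\le d$, put

$$z_{va}=e^{g_{va}},\qquad Z_a=\sum_v z_{va},\qquad y_a=\sum_v s_{va}.$$

The assignments are

$$s_{vK}=\frac1{1+|z_v|},\qquad s_{va}=z_{va}\,s_{vK}.$$

Positive constants $C,c$ may depend on all the fixed data, including $N$, and may change from line to line.

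### A.2 Symmetric functions of lognormal vectors

The first lemma uses the familiar fact that high moments of a heavy-tailed sum are dominated by a single summand.

**Lemma 1.** *If $P$ is a symmetric exponential sum and $\mathbb E[PZ^m]=0$ for all $m\in\mathbb N^d$, then $P=0$.*

*Proof.* We use induction on $N$. For $N=0$, the function $P$ is a constant, and $m=0$ gives the claim. For $N\ge1$, write

$$P=\sum_{\beta}e^{\langle\beta,g_1\rangle}P_\beta(g_2,\dots,g_N),$$

where $\beta$ ranges over finitely many distinct vectors in $\mathbb R^d$. Each $P_\beta$ is a symmetric exponential sum. Put

$$Z'=\sum_{v\ge2}z_v,\qquad a_{\beta,j}=\mathbb E[P_\beta\,(Z')^j]\quad(j\in\mathbb N^d).$$

By induction, it suffices to show that all $a_{\beta,j}$ vanish.

Let $q(k)=\frac12k^\top\Sigma k$, so that $\mathbb E[z_v^k]=e^{q(k)}$. Expand $Z^m$ into monomials $\prod_vz_v^{k_v}$ with $\sum_vk_v=m$. The coefficients of this expansion sum to $N^{|m|}$. Fix $J\in\mathbb N$ and let $|m|>2J$.

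*Terms in which some $|k_v|\ge|m|-J$.* Such a node $v$ is unique. By symmetry, these terms contribute

$$N\sum_\beta\sum_{|j|\le J}\binom mj\,e^{q(m-j+\beta)}\,a_{\beta,j}$$

to $\mathbb E[PZ^m]$, where $\binom mj=\prod_a\binom{m_a}{j_a}$.

*The remaining terms.* For these,

$$q(m)-\sum_vq(k_v)=\sum_{u<v}k_u^\top\Sigma k_v\ \ge\ \frac{\sigma^2}2\sum_v|k_v|\,(|m|-|k_v|)\ \ge\ \frac{\sigma^2J}2|m|.$$

Moreover, $|\mathbb E[P\prod_vz_v^{k_v}]|\le C\exp(\sum_vq(k_v)+C|m|)$.

Divide the identity $\mathbb E[PZ^m]=0$ by $Ne^{q(m)}$, and group the terms of the first kind by $\delta=\beta-j$. This gives

$$\Big|\sum_\delta p_{\delta,J}(m)\,e^{\langle m,\Sigma\delta\rangle}\Big|\le C_0\,e^{(C_0-\sigma^2J/2)|m|}, \tag{5}$$

where $C_0$ does not depend on $J$ or $m$, the sum is finite, and

$$p_{\delta,J}(m)=e^{q(\delta)}\sum_{\substack{\beta-j=\delta\\|j|\le J}}a_{\beta,j}\binom mj$$

is a polynomial in $m$.

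We now isolate one value of $\delta$. Let $T_a$ be the shift $m\mapsto m+e_a$, acting on functions of $m$. The summand indexed by $\delta$ is annihilated by a power of the maximal ideal generated by the operators $T_a-e^{(\Sigma\delta)_a}$ in $\mathbb R[T_1,\dots,T_d]$. These ideals are distinct because $\Sigma$ is invertible. By the Chinese remainder theorem, some polynomial in the shifts fixes the chosen summand and annihilates all the others. Applying it to the sum in (5) gives

$$|p_{\delta,J}(m)|\le C_{\delta,J}\,e^{(C_0+\|\Sigma\delta\|_\infty-\sigma^2J/2)|m|}.$$

For fixed $\delta$, only finitely many pairs $(\beta,j)$ satisfy $\beta-j=\delta$. Choose $J$ so large that they all occur in $p_{\delta,J}$ and the exponent above is negative. Then $p_{\delta,J}(m)\to0$ as $|m|\to\infty$ in $\mathbb N^d$, so this polynomial is zero. The polynomials $\binom mj$ are linearly independent. Hence $a_{\beta,j}=0$ whenever $\beta-j=\delta$, and $\delta$ was arbitrary. ∎

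### A.3 A unique continuation argument

Define

$$\bar g=\frac1N\sum_vg_{v1},\qquad h(g)=\log(Z_1/N)-\bar g.$$

By Jensen's inequality, $h\ge0$. Adding the same vector to every $g_v$ does not change $h$.

**Lemma 2.** *Let $W$ be an exponential sum and $L(t)=\mathbb E[We^{-th}]$. If $L(t)=O(e^{-ct})$ as $t\to+\infty$ for some $c>0$, then $\mathbb E[W]=0$.*

*Proof.* If $N=1$, then $h=0$ and the claim is immediate. Let $N\ge2$ and $\xi=(g_{v1}-\bar g)_v\in\mathbf 1^\perp$, so that $h=\log(\frac1N\sum_ve^{\xi_v})$.

Weighting by a positive exponential only shifts a Gaussian measure and rescales its mass. Therefore

$$L(t)=\int_{\mathbf 1^\perp}\rho(\xi)e^{-th(\xi)}\,d\xi,$$

where $\rho$ is a finite linear combination of nondegenerate Gaussian densities. In particular, $\rho$ is integrable and real analytic.

For a unit vector $\omega\in\mathbf 1^\perp$, the function $r\mapsto h(r\omega)$ is strictly convex and has value and derivative zero at $r=0$. It thus maps $(0,\infty)$ onto itself with positive derivative. Its inverse $r(u,\omega)$ is jointly analytic by the implicit function theorem. Polar coordinates give

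$$L(t)=\int_0^\infty e^{-tu}p(u)\,du,\qquad p(u)=\int\rho(r\omega)\,r^{N-2}\,\partial_ur\;d\omega.$$

The function $p$ is integrable. It is also analytic on $(0,\infty)$, since the unit sphere is compact.

It remains to show that $p$ vanishes on $(0,c)$. This is a classical property of Laplace transforms, whose proof we recall. The entire function

$$f(\zeta)=\int_0^ce^{\zeta(c-u)}p(u)\,du$$

has exponential type and is bounded for $\operatorname{Re}\zeta\le0$. It is also bounded on the positive real axis, because

$$f(t)=e^{ct}L(t)-\int_c^\infty e^{-t(u-c)}p(u)\,du.$$

The Phragmén–Lindelöf principle, applied to the two right quadrants, shows that $f$ is bounded everywhere and hence constant. Since $f(t)\to0$ as $t\to-\infty$, we get $f=0$. By uniqueness of the Fourier transform, $p=0$ on $(0,c)$. By analyticity, $p=0$ on $(0,\infty)$, and so $\mathbb E[W]=L(0)=0$. ∎

### A.4 From the softmax to lognormal vectors

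Let $\Omega=\{|y|\le1/2\}$. On $\Omega$ we have $s_{vK}\ge1-|y|\ge1/2$, and therefore $|Z|\le2|y|\le1$. Everywhere,

$$\frac{z_{va}}{1+|Z|}\le s_{va}\le z_{va}\qquad(1\le a\le d). \tag{6}$$

We say that a measurable function $R(g)$ has *leading form $R^0$ of degree $n\in\mathbb N^d$* if two conditions hold:

- $R^0$ is a polynomial in $z$ that is homogeneous of degree $n_a$ in the variables $(z_{va})_v$, for each $a$. We allow $R^0=0$.
- $|R-R^0|\le CZ^n|Z|$ on $\Omega$.

Note that $|R^0|\le CZ^n$ everywhere, so $|R|\le CZ^n$ on $\Omega$. Leading forms multiply, and leading forms of equal degree add. By (6), $s_{va}$ has leading form $z_{va}$, and $y_a$ has leading form $Z_a$.

Let $b=\Sigma e_1/N$ and $b_*=\min_ab_a>0$. Write $g^t=(g_v-tb)_v$. For a positive exponential $w$, define its *rate* $\kappa(w)$ by $w(g^t)=e^{-t\kappa(w)}w(g)$.

**Lemma 3.** *Let $I$ be a finite nonempty set. For $\iota\in I$, let $c_\iota\in\mathbb R$, let $w_\iota$ be a positive exponential, and let $R_\iota$ have leading form $R_\iota^0$ of a common degree $n$. Suppose that*

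$$\mathbb E\Big[\mathbf 1_\Omega\,f(y)\sum_{\iota\in I}c_\iota w_\iota R_\iota\Big]=0 \tag{7}$$

*for every bounded measurable $f$. If $I_0$ is the set of indices of minimal rate, then*

$$\operatorname{Sym}\sum_{\iota\in I_0}c_\iota w_\iota R^0_\iota=0.$$

*Proof.* Let $W=\sum_{\iota\in I_0}c_\iota w_\iota R^0_\iota$, and let $\kappa$ be the minimal rate. We first show that $\mathbb E[W]=0$.

For $t\ge0$, we have $y_1^{-t}\le2^tz_{11}^{-t}$ on $\Omega$. By dominated convergence, (7) therefore holds for $f(y)=y_1^{-t}$. Write

$$y_1^{-t}=(Z_1/y_1)^t\,N^{-t}\,e^{-t\bar g}\,e^{-th}.$$

Up to a positive constant, weighting by $e^{-t\bar g}$ shifts the mean of every $g_v$ to $-tb$. Since $h(g^t)=h(g)$, equation (7) becomes

$$\sum_{\iota\in I}c_\iota\,e^{-t(\kappa(w_\iota)-\kappa)}\,\mathbb E\big[w_\iota\,e^{-th}\,V_{\iota,t}\big]=0, \tag{8}$$

where

$$V_{\iota,t}(g)=e^{t\langle n,b\rangle}\,\big[\mathbf 1_\Omega\,(Z_1/y_1)^t\,R_\iota\big](g^t).$$

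Replacing $g$ by $g^t$ multiplies both $Z^n$ and $R^0_\iota$ by $e^{-t\langle n,b\rangle}$. Consequently, for every $g$,

$$|V_{\iota,t}|\le C\,2^tZ^n. \tag{9}$$

Consider the event $|Z(g)|\le e^{b_*t/2}$. On it, $|Z(g^t)|\le e^{-b_*t/2}$. For large $t$, this implies $g^t\in\Omega$, and (6) gives $(Z_1/y_1)^t=1+O(te^{-b_*t/2})$ at $g^t$. Hence, on this event,

$$|V_{\iota,t}-R^0_\iota|\le C\,t\,e^{-b_*t/2}Z^n.$$

The complementary event has probability at most $Ce^{-ct^2}$ by the Gaussian tail bound. On it we use (9) and the Cauchy–Schwarz inequality. Since $0\le e^{-th}\le1$ and $w_\iota Z^n$ is square integrable, the two estimates give

$$\mathbb E\big[w_\iota e^{-th}V_{\iota,t}\big]=\mathbb E\big[w_\iota e^{-th}R^0_\iota\big]+O(e^{-ct}).$$

The right side is bounded in $t$, so the indices outside $I_0$ contribute $O(e^{-ct})$ to (8). Thus $\mathbb E[We^{-th}]=O(e^{-ct})$, and Lemma 2 gives $\mathbb E[W]=0$.

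For any $m\in\mathbb N^d$, the functions $R_\iota y^m$ also satisfy (7), and their leading forms are $R^0_\iota Z^m$. The same argument gives $\mathbb E[WZ^m]=0$. Both $Z$ and the reference measure are symmetric, so $\mathbb E[(\operatorname{Sym}W)Z^m]=0$ for all $m$. Lemma 1 concludes the proof. ∎

### A.5 Recovering the graph

*Proof of Theorem 1.* Suppose that a nontrivial relation $\sum_ic_i\,\nu(\mathcal G_i,M_i)=0$ holds. The first column of $X_P$ sums to $N$, so graphs of different sizes give measures with disjoint supports. We may therefore assume that all the graphs have $N$ nodes and that all $c_i$ are nonzero.

Renumbering the supernodes by $\tau$ has the same effect on the distribution as permuting the columns of $M_i$ by $\tau$. Let $I$ be the set of pairs $\iota=(i,\tau)$. Put $c_\iota=c_i/K!$, and let $w_\iota$ be the density corresponding to the permuted logits.

*An observable.* Let $\ell=\min(2,d)$. For a graph $\mathcal G=(A,X)$ with feature rows $x_v$, define the polynomial map

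$$U^0_{\mathcal G}(z)=\Big(\sum_vz_{v1}x_v,\ \ \sum_{u,v}A_{uv}z_{u1}z_{v\ell}\Big).$$

Its coefficients determine $X$ and the symmetric matrix $A$. We claim that there is a measurable function $U$ of the pooled graph whose coordinates, on input $\mathcal G$, have the coordinates of $U^0_{\mathcal G}$ as leading forms.

For the connection (2), take the first row of $X_P$ and the entry $[A_P]_{1\ell}$.

For the connection (3), we have $K\ge3$ and $\ell=2$. We again take the first row of $X_P$. If $A\ne0$, all off-diagonal entries of $A_P$ are positive, and $p=D^{1/2}\mathbf 1$ is a positive eigenvector. By the Perron–Frobenius theorem, $A_P$ determines $p$ up to scale. It therefore determines

$$\frac{B_{12}}{B_{1K}}=\frac{[A_P]_{12}\,p_2}{[A_P]_{1K}\,p_K}.$$

The degree channel supplies $\Delta=\sum_{u,v}A_{uv}s_{u1}$, and we take $\Delta B_{12}/B_{1K}$ as the last coordinate of $U$. Since $A\ge0$ and $1-|y|\le s_{vK}\le1$, we have

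$$(1-|y|)\Delta\le B_{1K}\le\Delta.$$

On $\Omega$, the last coordinate thus equals $B_{12}(1+O(|Z|))$ and has the required leading form. If $A=0$, which is equivalent to $A_P=0$, we set it to zero. This proves the claim.

*Applying Lemma 3.* The vector $y$ is also a function of the pooled graph. Hence, for every monomial $\psi$, the assumed relation gives (7), where $R_{(i,\tau)}$ is $\psi(U)$ evaluated on input $\mathcal G_i$. The degree of its leading form does not depend on the graph. Lemma 3 yields

$$\sum_{(i,\tau)\in I_0}c_i\sum_{\pi}w_{(i,\tau)}(\pi g)\ \psi\big(U^0_{\mathcal G_i}(\pi z)\big)=0\qquad\text{for all }g, \tag{10}$$

where $\pi$ ranges over the node permutations. The set $I_0$ does not depend on $\psi$. By linearity, (10) holds for all polynomials $\psi$.

*Interpolation.* The map $z\mapsto U^0_{\mathcal G_i}(\pi z)$ is the polynomial map of a relabeled copy of $\mathcal G_i$. Since the graphs are pairwise non-isomorphic, maps belonging to different indices $i$ are different polynomials. Choose $z$ with positive entries at which any two maps with different indices take different values.

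Fix an index $i$ that occurs in $I_0$. Choose a polynomial $\psi$ that equals $1$ on the finitely many values belonging to $i$, and $0$ on the values belonging to all other indices. Then (10) says that $c_i$ times a nonempty sum of positive numbers is zero. This contradicts $c_i\ne0$. ∎

## Appendix B. Proof of Corollary 1

We first use polynomial maps in (4). Let $\phi_1(x)=(1,x_1,\dots,x_1^{K-1})$, where the first feature $x_1$ is the size of the supernode. Let $\phi_2$ list all monomials of degree at most $K$ in its arguments, and let $\Phi$ denote the resulting sum over the supernodes.

Power sums of degree at most $K$ determine a multiset of $K$ vectors, so $\Phi$ determines the multiset of arguments of $\phi_2$. The $K$ sizes are almost surely distinct, because $S$ has a density on a product of simplices. A Vandermonde system then recovers each row of $A_P$. Thus $\Phi$ almost surely determines the pooled graph up to renumbering.

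The measures in Theorem 1 are invariant under renumbering, so the distributions of $\Phi$ on $\mathcal G_1,\dots,\mathcal G_r$ are linearly independent as well. They have compact support. By the Weierstrass theorem, there are polynomials $\psi_1,\dots,\psi_r$ for which the matrix $(\mathbb E_{\mathcal G_i}[\psi_j(\Phi)])_{i,j}$ is invertible.

Invertibility persists when $\phi_1$, $\phi_2$, and the $\psi_j$ are replaced by MLPs that approximate them closely enough on the relevant compact sets. A final linear layer then matches $f_1,\dots,f_r$ exactly. ∎

## Appendix C. Proof of Theorem 2

Assume $N\ge k$. Write $x_v=s_{v1}$, $y=\sum_vx_v$, and $Q=x^\top Ax$. The $x_v$ are independent and identically distributed. Put $\varphi(\theta)=\mathbb E[e^{\theta x_1}]$.

For $m\ge1$ and an integer partition $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of $2m$, let

$$r_\lambda=\prod_{i=1}^\ell\frac{\varphi^{(\lambda_i)}}{\varphi}.$$

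Let $c_\lambda(\mathcal G)$ be the sum of the coefficients in $Q^m$ of the monomials whose nonzero exponents form $\lambda$. By independence,

$$\varphi(\theta)^{-N}\,\mathbb E[Q^me^{\theta y}]=\sum_\lambda c_\lambda(\mathcal G)\,r_\lambda(\theta). \tag{11}$$

*The functions $r_\lambda$ are linearly independent.* Suppose that $\sum_\lambda a_\lambda r_\lambda=0$. On $2m$ nodes, set $R=\sum_\lambda a_\lambda x_1^{\lambda_1}\cdots x_\ell^{\lambda_\ell}$. Then $\mathbb E[Re^{\theta y}]=0$ for all $\theta$, so $\mathbb E[R\mid y]=0$. Lemma 3, with one index and $w=1$, shows that the symmetrization of the polynomial $R$ is zero. Hence all $a_\lambda$ vanish.

*Recovering $c_\lambda$.* The functions $r_\lambda$ are analytic and do not depend on $N$. There is therefore $J=J(m)$ such that their vectors of derivatives at $0$, up to order $J$, are linearly independent. Differentiating (11) and solving gives

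$$c_\lambda(\mathcal G)=\sum_{j\le J}\gamma_{\lambda,j}(N)\,\mathbb E[Q^my^j], \tag{12}$$

where each $\gamma_{\lambda,j}$ is a polynomial in $N$ of degree at most $J$, independent of the graph.

*Recovering the counts.* Fix $t\in\mathbb R^k$ such that the numbers $\theta_H=t^\top A_Ht$ are distinct as $H$ ranges over the simple graphs on $\{1,\dots,k\}$. Let $n_H$ be the number of ordered tuples of distinct nodes that induce $H$.

For every tuple $(v_1,\dots,v_k)$ of distinct nodes, evaluate $Q^m$ at the point with $x_{v_i}=t_i$ and all other coordinates zero. Summing over the tuples gives

$$\sum_Hn_H\theta_H^m=\sum_{\lambda:\ \ell\le k}c_\lambda(\mathcal G)\,\frac{(N-\ell)!}{(N-k)!}\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}t_{i_1}^{\lambda_1}\cdots t_{i_\ell}^{\lambda_\ell}.$$

For $m=0$, the left side equals $N!/(N-k)!$. The equations with $0\le m<2^{\binom k2}$ form an invertible Vandermonde system for the numbers $n_H$.

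Together with (12), this expresses each $n_H$ as the expectation of a polynomial in $(N,y,Q)$ that depends only on $H$ and $\sigma$. Since $0\le y\le N$ and $0\le Q\le N^2$, this polynomial is bounded by a constant times a fixed power of $N$. By Hoeffding's inequality, $O(N^c\log(2/\delta))$ samples estimate all the $n_H$ with error below $1/2$, with probability at least $1-\delta$. Rounding recovers them exactly, and the number of induced copies of $H$ is $n_H/|\operatorname{Aut}H|$. ∎

## Appendix D. Proof of Theorem 3

The rows of $S$ are independent, with a common distribution $\mu$ for both graphs. Fix $\theta\in\mathbb R^K$ and $\Theta\in\mathbb R^{K\times K}$. Let $T$ be the integral operator on $L^2(\mu)$ with kernel

$$\exp\!\Big(\mathrm i\,s^\top(\Theta+\Theta^\top)s'+\tfrac{\mathrm i}2\,\theta^\top(s+s')\Big).$$

The kernel has modulus one, so $T$ has Hilbert–Schmidt norm one. Its eigenvalues, counted with algebraic multiplicity, therefore satisfy $\sum_j|\lambda_j|^2\le1$.

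For a cycle of length $\ell\ge3$, the characteristic function of $(X_P,A_P)$ at $(\theta,\Theta)$ is $\operatorname{tr}T^\ell$, which equals $\sum_j\lambda_j^\ell$ by Lidskii's theorem. For $j\ne k$, we have $|\lambda_j\lambda_k|\le1/2$. Hence the characteristic functions for $2C_n$ and $C_{2n}$ differ by

$$\big|(\operatorname{tr}T^n)^2-\operatorname{tr}T^{2n}\big|=\Big|\sum_{j\ne k}(\lambda_j\lambda_k)^n\Big|\le2^{2-n}\sum_{j\ne k}|\lambda_j\lambda_k|^2\le2^{2-n},$$

uniformly in $(\theta,\Theta)$.

A number $u$ is rounded to a grid point $p$ with probability $(1-|u-p|/\varepsilon)_+$. As a function of $u-p$, this is the characteristic function of a probability distribution, the Fejér distribution. By Fubini's theorem, the probabilities of any given rounded output on the two graphs thus differ by at most $2^{2-n}$.

The $K^2+K$ entries lie in $[0,2N]$, so there are at most $(2N/\varepsilon+2)^{K^2+K}$ rounded outputs. Summing over them and dividing by two gives the stated bound. Finally, total variation is subadditive over independent passes, and a test with error at most $1/3$ requires total variation at least $1/3$. ∎
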